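# Sharp dependence on the regularity constant for the distributed approximate subgradient method with prescribed step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the constant $c$ of the linear regularity assumption affects the distributed approximate subgradient method of Pioon, Petrot and Nimana when the step sizes are fixed before the run. The simple constraint set is compact, and the error tolerances are, for instance, summable or of order $n^{-1/2}$. We count iterations until some iterate has objective error and root-mean-square constraint violation at most $\delta$. For a nondecreasing function $K\ge1$, a single step-size sequence can guarantee $O(K(c)\delta^{-2})$ iterations for all $\delta$ and $c$ if and only if $\sum_j1/K(4^j)<\infty$. A nonincreasing sequence can do so if and only if $K$ grows at least linearly. If the steps may depend on $\delta$, the optimal count is $\Theta(\delta^{-2}\log\min\{c,\delta^{-2}\})$ for $c\ge4$ and small $\delta$, including the case $c=\infty$ of no regularity. The lower bounds come from three-dimensional linear programs and hold for every choice of tolerances and approximate subgradients.

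**Keywords:** approximate subgradient; functional constraints; linear regularity; step sizes; iteration complexity

**Mathematics Subject Classification:** 65K05, 90C25, 90C60

## 1. Introduction

Let $X_0$ be a compact convex subset of the Euclidean space $\mathbb R^k$, and let $f,h,g_1,\dots,g_m:\mathbb R^k\to\mathbb R$ be convex, with $f$ differentiable. We consider the problem

$$
\begin{aligned}&\text{minimize}\quad\phi(x):=f(x)+h(x),\\&\text{subject to}\quad x\in X:=\{x\in X_0:g_i(x)\le0,\ i=1,\dots,m\}.\end{aligned}\tag{1.1}
$$

We assume $X\ne\emptyset$, fix a solution $x^*$, and write $\phi^*=\phi(x^*)$. With $g_i^+=\max\{g_i,0\}$, infeasibility is measured by

$$
G(x):=\Big(\frac1m\sum_{i=1}^mg_i^+(x)^2\Big)^{1/2}.
$$

Pioon, Petrot and Nimana [1] solve (1.1) by alternating a proximal gradient step with an average of Polyak-type feasibility steps along approximate subgradients. Their analysis assumes the linear regularity condition

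$$
\operatorname{dist}^2(x,X)\le c\,G(x)^2\qquad(x\in X_0).\tag{1.2}
$$

Their bound on the objective error [1, Theorem 4.9] is a fraction with denominator $2\sum\alpha_n$, whose numerator contains an initial squared distance and a multiple of $c\sum\alpha_n^2$. Whatever the step sizes $\alpha_n$, this bound needs at least of order $c/\delta^2$ iterations to fall below $\delta$. It also does not say that the iterate with small objective value is nearly feasible.

The constant $c$ is rarely known, and it can be arbitrarily large even for one linear constraint and a box. This raises the following question. *How must $c$ enter the number of iterations needed for a nearly optimal and nearly feasible point, and which step sizes make its influence smallest?*

The method of [1] builds on those of Nedić [2] and Nedić and Necoara [3]. The rate analyses for this family in [3–6] also rest on regularity conditions like (1.2). Convergence without such conditions is studied in [7]. For the related bilevel problem, Merchav and Sabach [8] use the steps $n^{-a}$ and obtain the orders $N^{-(1-a)}$ and $N^{-a}$ for the outer and inner objectives. With $G^2$ in the role of the inner objective, this trade-off corresponds to $\delta^{-3}$ iterations at best.

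Methods that react to observed function values avoid the trade-off. Examples are Polyak's switching method [9, 10], which needs $O(\delta^{-2})$ iterations for every $c$, and the bisection method of [11]. We are not aware of an earlier determination of what prescribed step sizes, such as those in [1–3], can achieve.

We answer the question without changing the iteration of [1]. Under the assumptions of Section 3, and up to factors independent of $c$, $\delta$, $k$ and $m$, we prove the following.

- For a single nonincreasing sequence, serving all $\delta$ and $c$ with order $\delta^{-2}$, the best dependence on $c$ is linear. Without regularity, the best exponent of $1/\delta$ for such a sequence is $3$.
- For a single sequence that need not be monotone, $K(c)\delta^{-2}$ iterations can be guaranteed exactly when $\sum_j1/K(4^j)<\infty$, where $K\ge1$ is nondecreasing. Thus $\log c\,(\log\log c)^2$ is possible, but $\log c\,\log\log c$ is not.
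- For a sequence chosen for a given small $\delta$, and $4\le c\le\infty$, the optimal count is $\delta^{-2}\log\min\{c,\delta^{-2}\}$.
- If $\nabla f$ has a known Lipschitz constant, then $O(\delta^{-2}\log(1/\delta))$ iterations give violation $\delta$ and objective error $O(\delta^2)$ without regularity. This logarithm is necessary already for $c=4$.

The upper bounds concern the best iterate. They measure infeasibility by $G$, and the distance to $X$ can be $\sqrt c$ times larger. The lower bounds allow any averaging of the iterates and the most favorable approximate subgradients.

Section 2 fixes the notation, and Section 3 recalls the algorithm. Section 4 contains the upper bounds and Section 5 the lower bounds. Section 6 concludes.

## 2. Preliminaries

For a convex function $g:\mathbb R^k\to\mathbb R$ and $\epsilon\ge0$, the set $\partial_\epsilon g(v)$ consists of all $d$ such that

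$$
g(y)\ge g(v)+\langle d,y-v\rangle-\epsilon\qquad(y\in\mathbb R^k).
$$

If $g$ is affine, then

$$
\partial_\epsilon g^+(v)\subset\{\theta\nabla g:0\le\theta\le1\}.\tag{2.1}
$$

Indeed, taking $y=v+\tau u$ and letting $\tau\to\infty$ gives $\langle d,u\rangle\le\max\{\langle\nabla g,u\rangle,0\}$ for every $u$. The right-hand side is the support function of the segment in (2.1).

We write $P_{X_0}$ for the projection onto $X_0$, which is nonexpansive. The function $G$ is convex and vanishes on $X$. A point $x\in X_0$ is an *$(\eta,\delta)$-solution* if

$$
\phi(x)-\phi^*\le\eta\quad\text{and}\quad G(x)\le\delta.
$$

A $(\delta,\delta)$-solution is called a *$\delta$-solution*.

## 3. Algorithm and assumptions

The following is Algorithm 1 of [1], with the index of the step sizes shifted by one.

> **Algorithm 1.** Choose step sizes $\alpha_n>0$, tolerances $\epsilon_{n,i}\ge0$ and $x_0\in X_0$. For $n=1,2,\dots$, compute
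> $$v_n=\operatorname*{argmin}_{u\in X_0}\Big\{h(u)+\langle\nabla f(x_{n-1}),u-x_{n-1}\rangle+\frac1{2\alpha_n}\|u-x_{n-1}\|^2\Big\}.$$
> For each $i$, put $z_{n,i}=v_n$ if $g_i(v_n)\le0$. Otherwise take a nonzero $d_{n,i}\in\partial_{\epsilon_{n,i}}g_i^+(v_n)$ and put
> $$z_{n,i}=v_n-\frac{g_i^+(v_n)}{\max\{\|d_{n,i}\|,1\}^2}\,d_{n,i}.$$
> Set $x_n=P_{X_0}\big(\frac1m\sum_{i=1}^mz_{n,i}\big)$.

**Assumption 3.1.** The diameter of $X_0$ is at most $R$. On $X_0$, the function $\phi$ is $B$-Lipschitz and $\|\nabla f\|\le B$. Moreover, $\|d_{n,i}\|\le D$, where $D\ge1$.

**Assumption 3.2.** There is $E\ge0$ such that $\sum_{n=q}^{2q}\epsilon_{n,i}^2\le E^2$ for all $q\ge1$ and all $i$.

**Assumption 3.3.** Condition (1.2) holds with $c\in[1,\infty]$, where $c=\infty$ means that nothing is assumed.

**Remark 3.4.** Assumption 3.2 covers the summable tolerances of [1], as well as $\epsilon_{n,i}=\epsilon/\sqrt n$. It implies that the tolerances are bounded. The constants in Assumption 3.1 then exist because $X_0$ is compact; see [1, Proposition 3.3].

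For a run of Algorithm 1, let $T(\delta)$ be the first $n$ for which $v_n$ is a $\delta$-solution. Such a point can be selected without knowing $\phi^*$. If $N\ge T(\delta)$, take the point of least objective value among those $v_1,\dots,v_N$ that satisfy $G\le\delta$.

**Definition 3.5.** Let $K:[1,\infty)\to[1,\infty)$ be nondecreasing. A step-size sequence *attains* $K$ if for every $(R,B,D,E)$ there is a constant $C$ such that

$$
T(\delta)\le C\,K(c)\,\delta^{-2}
$$

for all $\delta\in(0,1]$, all $c\in[1,\infty)$, and all problems and runs satisfying Assumptions 3.1–3.3.

## 4. Convergence results

Assumptions 3.1–3.3 are in force throughout this section. We first show that one suitable constant step size produces a good iterate. We then arrange the candidates for this step size into a sequence. Put

$$
\Gamma:=R^2+4B^2+4E^2,\qquad A:=\Gamma+4,\qquad C_0:=6AD^2.
$$

### 4.1. Technical lemmas

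The first estimate follows the lines of [1, Lemmas 4.1 and 4.3]. The essential difference is that the comparison point may be infeasible.

**Lemma 4.1.** *For every $y\in X_0$ and $n\ge1$,*

$$
2\alpha_n(\phi(v_n)-\phi(y))+\frac{G(v_n)^2}{2D^2}\le\|x_{n-1}-y\|^2-\|x_n-y\|^2+4G(y)^2+\frac4m\sum_{i=1}^m\epsilon_{n,i}^2+4B^2\alpha_n^2.
$$

*The last term can be omitted if $\nabla f$ is $L$-Lipschitz on $X_0$ and $\alpha_n\le1/L$.*

*Proof.* Write $x=x_{n-1}$, $v=v_n$ and $\alpha=\alpha_n$. The optimality condition for $v$ gives

$$
\begin{aligned}\|v-y\|^2&=\|x-y\|^2-\|x-v\|^2+2\langle x-v,y-v\rangle\\&\le\|x-y\|^2-\|x-v\|^2+2\alpha\big(h(y)-h(v)+\langle\nabla f(x),y-v\rangle\big).\end{aligned}
$$

By convexity, $\langle\nabla f(x),y-v\rangle\le f(y)-f(v)+e$, where $e=f(v)-f(x)-\langle\nabla f(x),v-x\rangle$. Hence

$$
\|v-y\|^2\le\|x-y\|^2-2\alpha(\phi(v)-\phi(y))+\big(2\alpha e-\|x-v\|^2\big).\tag{4.1}
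$$

Since $e\le2B\|x-v\|$, the last bracket is at most $4B^2\alpha^2$. In the second case of the statement, $e\le\frac L2\|x-v\|^2$, so the bracket is nonpositive.

Fix $i$, and let $u=g_i^+(v)$ and $b=g_i^+(y)+\epsilon_{n,i}$. If $u>0$, put $w=\max\{\|d_{n,i}\|,1\}^{-2}\in[D^{-2},1]$. We have $\langle d_{n,i},y-v\rangle\le b-u$ and $w\|d_{n,i}\|^2\le1$. Using $2ub\le u^2/2+2b^2$, we obtain

$$
\|z_{n,i}-y\|^2\le\|v-y\|^2-w(u^2-2ub)\le\|v-y\|^2-\frac{u^2}{2D^2}+4g_i^+(y)^2+4\epsilon_{n,i}^2.
$$

The resulting bound is trivial when $u=0$. Finally, $\|x_n-y\|^2\le\frac1m\sum_i\|z_{n,i}-y\|^2$. Averaging over $i$ and inserting (4.1) completes the proof. □

**Lemma 4.2.** *Let $W$ be a set of $\ell$ consecutive indices contained in some interval $[q,2q]$. Suppose that $\sum_{n\in W}\alpha_n^2\le1$, or that $\nabla f$ is $L$-Lipschitz on $X_0$ and $\alpha_n\le1/L$ on $W$. Then for each $y\in X_0$ there is $n\in W$ with*

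$$
2\alpha_n(\phi(v_n)-\phi(y))+\frac{G(v_n)^2}{2D^2}\le4G(y)^2+\frac\Gamma\ell.
$$

*Proof.* Sum Lemma 4.1 over $W$, use Assumptions 3.1 and 3.2, and take the smallest summand on the left. □

For $\sigma>0$, define the gain from allowing a violation of size $\sigma$:

$$
\omega(\sigma):=\phi^*-\min\{\phi(y):y\in X_0,\ G(y)\le\sigma\}.
$$

**Lemma 4.3.** *We have $0\le\omega(\sigma)\le\frac A4\min\{1,\sqrt c\,\sigma\}$. If $x\in X_0$ and $G(x)>\sigma$, then*

$$
\phi(x)-\phi^*\ge-\omega(\sigma)\,G(x)/\sigma.
$$

*Proof.* The choice $y=x^*$ shows that $\omega(\sigma)\ge0$. If $y\in X_0$ and $G(y)\le\sigma$, then

$$
\phi^*-\phi(y)\le B\operatorname{dist}(y,X)\le B\min\{R,\sqrt c\,\sigma\}.
$$

Both $BR$ and $B$ are at most $A/4$, which gives the upper bound.

For the last claim, put $\theta=\sigma/G(x)$ and $y=x^*+\theta(x-x^*)$. Convexity gives $G(y)\le\sigma$, and hence $-\omega(\sigma)\le\phi(y)-\phi^*\le\theta(\phi(x)-\phi^*)$. □

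For an integer $r\ge0$, an *$(r,\alpha)$-stage* consists of $2\cdot4^r$ consecutive iterations with step size $\alpha$. The next proposition applies wherever the stage occurs in the run.

**Proposition 4.4.** *Let $\sigma=2^{-r}$. Take $\bar\alpha=\sigma$, or take $\bar\alpha=1/L$ if $\nabla f$ is $L$-Lipschitz on $X_0$ with $L\ge1$. Let $j\ge0$ be the least integer with*

$$
2^{-j}\bar\alpha\,\omega(\sigma)\le A\sigma^2.\tag{4.2}
$$

*Then every $(r,2^{-j}\bar\alpha)$-stage contains an index $n$ such that*

$$
\phi(v_n)-\phi^*\le\frac{A\sigma^2}{2\bar\alpha},\qquad G(v_n)\le C_0\sigma.
$$

*If $\bar\alpha=\sigma$, then $4^j\le\min\{c,4^r\}$ and $v_n$ is a $C_0\sigma$-solution. If $\bar\alpha=1/L$, then $j\le2r$.*

*Proof.* Put $\alpha=2^{-j}\bar\alpha$ and $\omega=\omega(\sigma)$. The second half of the stage satisfies the hypotheses of Lemma 4.2 with $\ell=\sigma^{-2}$. Taking for $y$ a minimizer in the definition of $\omega$, we find $v=v_n$ with

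$$
2\alpha(\phi(v)-\phi^*+\omega)+\frac{G(v)^2}{2D^2}\le A\sigma^2.\tag{4.3}
$$

If $j=0$, the objective bound follows from $\omega\ge0$. If $j\ge1$, the minimality of $j$ gives $2\alpha\omega>A\sigma^2$, and (4.3) even yields $\phi(v)<\phi^*$.

To bound $G(v)$, we may assume $G(v)>\sigma$. By Lemma 4.3, (4.2) and (4.3),

$$
\frac{G(v)^2}{2D^2}\le A\sigma^2+2\alpha\omega\,\frac{G(v)}\sigma\le3A\sigma\,G(v).
$$

Thus $G(v)\le C_0\sigma$.

If $\bar\alpha=\sigma$ and $j\ge1$, then $2^{j-1}A\sigma<\omega\le\frac A4\min\{1,\sqrt c\,\sigma\}$, so $4^j\le\min\{c,4^r\}$. This inequality also holds for $j=0$, and $A\sigma/2\le C_0\sigma$. If $\bar\alpha=1/L\le1$, then the integer $2r$ satisfies (4.2) because $\omega\le A$. □

### 4.2. Rate analysis

The index $j$ in Proposition 4.4 depends on the problem, but it has only logarithmically many possible values. We try them in turn. Geometrically decreasing steps go back at least to the work discussed in [12], and logarithmic grids are used for restart parameters in [13].

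**Theorem 4.5.** *Let $\delta\in(0,1]$, and let $r$ be the least integer with $C_02^{-r}\le\delta$. Start with the step size $2^{-r}$ and halve it after every $2\cdot4^r$ iterations. Then*

$$
T(\delta)\le\frac{8C_0^2}{\delta^2}\Big(1+\log_4\min\Big\{c,\frac{4C_0^2}{\delta^2}\Big\}\Big).
$$

*Proof.* The run consists of the $(r,2^{-r-j})$-stages for $j=0,1,\dots$. By Proposition 4.4, a stage with $j\le\log_4\min\{c,4^r\}$ contains a $\delta$-solution. It remains to note that $4^r\le4C_0^2/\delta^2$. □

These step sizes do not involve $c$. To remove $\delta$ and $C_0$ as well, we interleave the stages in the manner of universal search and restart strategies [14, 15].

**Theorem 4.6.** *Let $K:[1,\infty)\to[1,\infty)$ be nondecreasing, with $S:=\sum_{j\ge0}1/K(4^j)<\infty$. List the pairs $(r,j)$ of nonnegative integers in nondecreasing order of $4^rK(4^j)$, and perform one $(r,2^{-r-j})$-stage for each pair. Then, for every $\delta\in(0,1]$,*

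$$
T(\delta)\le\frac{11\,S\,C_0^2}{\delta^2}\,K\Big(\min\Big\{c,\frac{4C_0^2}{\delta^2}\Big\}\Big).
$$

*In particular, this sequence attains $K$.*

*Proof.* For $M>0$, the stages with $4^rK(4^j)\le M$ have total length

$$
\sum_{j\ge0}\ \sum_{r:\,4^r\le M/K(4^j)}2\cdot4^r\le\frac83SM.
$$

In particular, there are finitely many of them, so the list is well defined.

Choose $r$ as in Theorem 4.5, and choose $j$ as in Proposition 4.4 with $\bar\alpha=2^{-r}$. The corresponding stage contains a $\delta$-solution and ends by iteration $\frac83S\,4^rK(4^j)$. Now use $4^r\le4C_0^2/\delta^2$ and $4^j\le\min\{c,4^r\}$. □

For comparison, we record what the customary steps give. Part (ii) is the counterpart for Algorithm 1 of the trade-off in [8].

**Proposition 4.7.** *The following bounds hold for $\delta\in(0,1]$, with constants depending only on $R,B,D,E$.*

*(i) If $\alpha_n=n^{-1/2}$ and $c<\infty$, then $T(\delta)=O(c\,\delta^{-2})$.*

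*(ii) If $\alpha_n=n^{-2/3}$, then $T(\delta)=O(\delta^{-3})$.*

*Proof.* Let $\alpha_n=n^{-a}$ with $a\in\{1/2,2/3\}$. Apply Lemma 4.2 with $W=\{N+1,\dots,2N\}$ and $y=x^*$. For some $n\in W$,

$$
\phi(v_n)-\phi^*\le\Gamma(2N)^{a-1},\qquad\frac{G(v_n)^2}{2D^2}\le\frac\Gamma N+2BN^{-a}\operatorname{dist}(v_n,X).
$$

For $a=1/2$, condition (1.2) gives $G(v_n)\le4BD^2\sqrt{c/N}+D\sqrt{2\Gamma/N}$. For $a=2/3$, the bound $\operatorname{dist}(v_n,X)\le R$ gives $G(v_n)=O(N^{-1/3})$. □

When $f$ is smooth, the proximal gradient step recovers its usual objective rate up to a logarithm. Neither $h$ nor the constraints need to be smooth.

**Theorem 4.8.** *Let $\nabla f$ be $L$-Lipschitz on $X_0$, with $L\ge1$, and let $r\ge0$. Perform the $(r,2^{-j}/L)$-stages for $j=0,\dots,2r$, which takes $N=2\cdot4^r(2r+1)$ iterations. Then some $n\le N$ satisfies*

$$
\phi(v_n)-\phi^*\le\frac{AL}2\,4^{-r},\qquad G(v_n)^2\le C_0^2\,4^{-r}.
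$$

*Both bounds are $O(\log N/N)$, uniformly in $c\in[1,\infty]$.*

*Proof.* Apply Proposition 4.4 with $\bar\alpha=1/L$, and note that $4^{-r}=2(2r+1)/N$. □

## 5. Worst-case example

Let $\mathcal L(c)$ be the class of problems (1.1) in $\mathbb R^3$ with the following properties: $m=1$, $h=0$, the functions $f$ and $g=g_1$ are affine with unit gradients, $X_0$ is a box with $0\in X_0\subset[0,1]^3$, and Assumption 3.3 holds. We always start at $x_0=0$. By (2.1), Assumption 3.1 holds with $R=2$ and $B=D=1$.

We say that given step sizes *reach* accuracy $(\eta,\delta)$ on a problem within $N$ iterations if, for some choice of tolerances and approximate subgradients, the convex hull of $x_0,v_1,x_1,\dots,v_N,x_N$ contains an $(\eta,\delta)$-solution. The tolerances are unrestricted here. Accuracy $\delta$ means accuracy $(\delta,\delta)$. Lower bounds for this notion also bound $T(\delta)$ from below in every run.

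### 5.1. Technical lemmas

Take an integer $j\ge1$ and numbers $0<\delta\le2^{-j-7}$ and $0<\beta\le2^{j+2}\delta$. Put

$$
\mu=2^{-j},\qquad\kappa=16\delta,\qquad\lambda=\kappa^2/\mu^2\le1/64.
$$

Write points as $x=(\kappa s/\mu,\,t,\,\xi)$. The problem $P(j,\delta,\beta)$ is given by

$$
X_0=\{x:s,t,\xi\in[0,1]\},\qquad f(x)=\beta(2s+t)+\zeta\xi,\qquad g(x)=\kappa(1-s-t)+\nu\xi.
$$

Thus $\nabla f=(2\beta\mu/\kappa,\beta,\zeta)$ and $\nabla g=(-\mu,-\kappa,\nu)$. We choose $\zeta,\nu>0$ so that both vectors have norm one. This is possible because $2\beta\mu/\kappa\le1/2$, $\beta\le1/32$, $\mu\le1/2$ and $\kappa\le1/16$. These bounds also give $\nu\ge\mu$.

**Lemma 5.1.** *The problem $P(j,\delta,\beta)$ belongs to $\mathcal L(4^j)$. If $\eta\le\beta/4$, each of its $(\eta,\delta)$-solutions has $t>1/2$.*

*Proof.* Starting from an infeasible $x\in X_0$, decrease $\xi$ to $0$ and then increase $s$ to $1$. Along this path, $g$ decreases by at least $\mu$ per unit of Euclidean length, and it ends at $-\kappa t\le0$. Therefore $\operatorname{dist}(x,X)\le g(x)/\mu$, which is (1.2) with $c=4^j$.

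Feasible points satisfy $s+t\ge1$, so $\phi^*=\beta$, attained at $(s,t,\xi)=(0,1,0)$. If $g(x)\le\delta$, then $s\ge15/16-t$, and so $f(x)-\phi^*\ge\beta(7/8-t)$. This exceeds $\beta/4$ when $t\le1/2$. □

A *window of level $j$* is a set $I=\{q4^j+1,\dots,(q+1)4^j\}$ with $q\ge0$ an integer. Write $\alpha(I)=\sum_{n\in I}\alpha_n$. We call $I$ *light* for $P(j,\delta,\beta)$ if $\beta\alpha(I)\le2\lambda$. The next lemma shows that lasting progress is made only in light windows.

**Lemma 5.2.** *If the step sizes reach accuracy $(\eta,\delta)$ on $P(j,\delta,\beta)$ within $N$ iterations, and $\eta\le\beta/4$, then*

$$
\sum_{I\subset[1,N]\text{ light}}\beta\,\alpha(I)\ge\frac14.
$$

*Proof.* Let $(s_n,t_n)$ and $(s_n',t_n')$ be the coordinates of $x_n$ and $v_n$. Both steps of the algorithm push $\xi$ downward, so the projections keep $\xi=0$. By (2.1), the iteration reads

$$
\begin{aligned}s_n'&=(s_{n-1}-2\beta\alpha_n/\lambda)^+,&s_n&=s_n'+w_n/\lambda,\\t_n'&=(t_{n-1}-\beta\alpha_n)^+,&t_n&=t_n'+w_n,\end{aligned}
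$$

where $w_n=\theta_n\kappa^2(1-s_n'-t_n')^+\in[0,\kappa^2]$ for some $\theta_n\in[0,1]$. The bounds $s,t\le1$ cause no clipping, since $w_n$ and $w_n/\lambda$ are at most $(1-s_n'-t_n')^+$.

By Lemma 5.1, and since $t_n'\le t_n$, there is $q\le N$ with $t_q>1/2$. Let $p\le q$ be the last index with $t_p'=0$. It exists because $t_1'=0$. Put $V_n=t_n-\lambda s_n$. Since $t_p\le\kappa^2\le\lambda$,

$$
V_q-V_p>\tfrac12-2\lambda.\tag{5.1}
$$

For $p<n\le q$, we have

$$
t_n-t_{n-1}=w_n-\beta\alpha_n,\qquad\lambda(s_n-s_{n-1})\ge w_n-2\beta\alpha_n.
$$

Let $J\subset(p,q]$ consist of at most $4^j$ consecutive indices. Subtracting the two relations shows that the change of $V$ over $J$ is at most $\beta\alpha(J)$. On the other hand, the change of $t$ is at most $4^j\kappa^2-\beta\alpha(J)=\lambda-\beta\alpha(J)$, and the change of $-\lambda s$ is at most $\lambda$. Hence the change of $V$ over $J$ is at most

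$$
\min\{\beta\alpha(J),\,2\lambda-\beta\alpha(J)\}.
$$

Split $(p,q]$ into full windows and at most two remaining pieces. A light window $I$ contributes at most $\beta\alpha(I)$, any other full window at most $0$, and each remaining piece at most $2\lambda$. By (5.1), the sum in the statement is at least $1/2-6\lambda>1/4$. □

Let $P(j,\delta):=P(j,\delta,2^{j+2}\delta)$. For this problem $\delta\le\beta/4$, and a window $I$ of level $j$ is light exactly when

$$
\alpha(I)\le128\cdot2^j\delta.\tag{5.2}
$$

If accuracy $\delta$ is reached on $P(j,\delta)$ within $N$ iterations, Lemma 5.2 gives

$$
\sum_{I\subset[1,N]\text{ light}}\alpha(I)\ge\frac1{16\cdot2^j\delta}.\tag{5.3}
$$

One iteration may belong to light windows of many levels. Nevertheless, the costs of the different levels add up. The proof uses the maximal-interval argument familiar from dyadic harmonic analysis.

**Lemma 5.3.** *Let $\mathcal J$ be a finite set of positive integers. Let $\delta_j\in(0,2^{-j-7}]$ satisfy $\delta_l\le2^{(l-j)/2}\delta_j$ for all $j<l$ in $\mathcal J$. Suppose that the same step sizes reach accuracy $\delta_j$ on $P(j,\delta_j)$ within $N$ iterations for every $j\in\mathcal J$. Then*

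$$
\sum_{j\in\mathcal J}\delta_j^{-2}\le7000\,N.
$$

*Proof.* Let $\mathcal F_j$ be the family of windows of level $j$ in $[1,N]$ that are light for $P(j,\delta_j)$. By (5.3),

$$
\sum_{j\in\mathcal J}\delta_j^{-2}\le16\sum_{j\in\mathcal J}\frac{2^j}{\delta_j}\sum_{I\in\mathcal F_j}\alpha(I).\tag{5.4}
$$

Any two windows are nested or disjoint. The maximal members of $\bigcup_j\mathcal F_j$ are therefore disjoint, and each member lies in one of them.

Let $M$ be a maximal member, of level $l$. Windows of a fixed level are disjoint. Hence, by (5.2), the windows contained in $M$ contribute to the right side of (5.4) at most

$$
16\,\alpha(M)\sum_{j\in\mathcal J,\,j\le l}\frac{2^j}{\delta_j}\le2048\cdot4^l\sum_{j\in\mathcal J,\,j\le l}2^{j-l}\frac{\delta_l}{\delta_j}\le\frac{2048}{1-2^{-1/2}}\,4^l\le7000\,|M|.
$$

Summing over the maximal members proves the claim. □

### 5.2. Optimality of the rates

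We begin with step sizes that may depend on the target accuracy and on $c$.

**Theorem 5.4.** *Let $0<\delta\le2^{-8}$.*

*(i) Let $4\le c\le\infty$. If one step-size sequence reaches accuracy $\delta$ within $N$ iterations on every problem in $\mathcal L(c)$, then*

$$
N\ge\frac{\big\lfloor\log_4\min\{c,(128\delta)^{-2}\}\big\rfloor}{7000\,\delta^2}.
$$

*(ii) Let $0<\eta\le\delta$. If one step-size sequence reaches accuracy $(\eta,\delta)$ within $N$ iterations on every problem in $\mathcal L(4)$, then*

$$
N\ge\frac{\log_2(2\delta/\eta)}{4096\,\delta^2}.
$$

*Proof.* (i) Apply Lemma 5.3 with $\delta_j=\delta$ to all $j\ge1$ such that $4^j\le\min\{c,(128\delta)^{-2}\}$.

(ii) Consider $P(1,\delta,\beta_l)$ with $\beta_l=2^{3-l}\delta$, for the integers $0\le l\le\log_2(2\delta/\eta)$. Each satisfies $\eta\le\beta_l/4$, and all have $\lambda=1024\delta^2$. For a fixed window $I$, the numbers $\beta_l\alpha(I)$ that do not exceed $2\lambda$ have sum at most $4\lambda$. There are at most $N/4$ windows of level one in $[1,N]$. Summing Lemma 5.2 over $l$ gives $\frac14\log_2(2\delta/\eta)\le\lambda N$. □

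Part (i) matches Theorem 4.5. Part (ii), with $\eta$ of order $\delta^2$, matches Theorem 4.8. We next consider a single sequence that serves all accuracies.

**Theorem 5.5.** *Let $1\le K_1\le K_2\le\cdots$. Suppose that one step-size sequence reaches accuracy $\delta$ on $P(j,\delta)$ within $K_j\delta^{-2}$ iterations, for each $j\ge1$ and all sufficiently small $\delta$. Then*

$$
\sum_{j\ge1}\frac1{K_j}\le7004.
$$

*If the sequence is nonincreasing, then also $K_1K_j\ge2^{-26}\,4^j$ for every $j$.*

*Proof.* For $p\ge0$, the set $\{j:2^p\le K_j<2^{p+1}\}$ is an interval of integers. Delete its first $p+1$ elements, or all of them if it has fewer. The deleted indices contribute at most $\sum_{p\ge0}(p+1)2^{-p}=4$ to the series.

Any remaining indices $j<l$ satisfy $K_l\le2^{l-j}K_j$. If they lie in the same interval, this holds because $K_l<2K_j$. Otherwise, let $l$ lie in the interval with index $p$. Then $l-j>p+1$, while $K_l/K_j<2^{p+1}$.

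Let $\mathcal J$ be a finite set of remaining indices. For large $N$, Lemma 5.3 applies with $\delta_j=\sqrt{K_j/N}$ and gives $\sum_{j\in\mathcal J}1/K_j\le7000$. This proves the first claim.

Now let the steps be nonincreasing. If accuracy $\delta$ is reached on $P(j,\delta)$ within $N$ iterations, then $[1,N]$ contains a light window by (5.3). Hence (5.2) gives

$$
\alpha_N\le128\cdot2^{-j}\delta.\tag{5.5}
$$

Taking $\delta=\sqrt{K_j/N}$ for each large $N$ and summing, we obtain

$$
\sum_{n\le N}\alpha_n\le256\cdot2^{-j}\sqrt{K_jN}+O(1).
$$

On the other hand, (5.3) with $j=1$ and $\delta=\sqrt{K_1/N}$ gives $\sum_{n\le N}\alpha_n\ge\frac1{32}\sqrt{N/K_1}$. Letting $N\to\infty$ proves the second claim. □

Combining the upper and lower bounds gives the main characterization.

**Corollary 5.6.** *Let $K:[1,\infty)\to[1,\infty)$ be nondecreasing.*

*(i) Some step-size sequence attains $K$ if and only if $\sum_{j\ge0}1/K(4^j)<\infty$.*

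*(ii) Some nonincreasing step-size sequence attains $K$ if and only if $\inf_{c\ge1}K(c)/c>0$.*

*Proof.* Sufficiency follows from Theorem 4.6 and Proposition 4.7(i). For necessity, let $C\ge1$ be a constant in Definition 3.5 for $(R,B,D,E)=(2,1,1,0)$. Apply Theorem 5.5 with $K_j=CK(4^j)$. In (ii), the monotonicity of $K$ extends the resulting bound from the powers of $4$ to all $c$. □

Finally, the exponent in Proposition 4.7(ii) is optimal.

**Corollary 5.7.** *Suppose that a nonincreasing step-size sequence reaches accuracy $\delta$ within $C\delta^{-p}$ iterations on every problem in $\mathcal L(\infty)$, for all sufficiently small $\delta$. Then $p\ge3$.*

*Proof.* Otherwise, increasing $p$ if necessary, we may assume $2<p<3$. For large $N$, put $\delta=(C/N)^{1/p}$ and take the largest $j$ with $\delta\le2^{-j-7}$. Then $2^{-j}<256\delta$, so (5.5) gives $\alpha_N\le2^{15}\delta^2$. Thus $\sum_{n\le N}\alpha_n=O(N^{1-2/p})$.

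By (5.3) with $j=1$, this sum is at least $\frac1{32}(N/C)^{1/p}$. Since $1-2/p<1/p$, we have a contradiction. □

## 6. Conclusions

Under the assumptions of Section 3, the linear dependence of Algorithm 1 on the regularity constant is forced by using a single nonincreasing step-size sequence. Without monotonicity, the attainable dependence is described exactly by the condition $\sum_j1/K(4^j)<\infty$. For a given accuracy, repeated halving is optimal up to constant factors, and it needs $O(\delta^{-2}\log(1/\delta))$ iterations even without regularity.

The experiments in [1] suggest that nonzero tolerances can shorten the running time. The lower bounds above allow every tolerance and every selection of approximate subgradients, so inexactness cannot improve these worst-case orders. It may still reduce the cost of an iteration or help on particular problems.

The sequence in Theorem 4.6 is not square summable, and we make no claim about convergence of all its iterates. It would be interesting to find the corresponding sharp bounds when infeasibility is measured by the distance to $X$.

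## References

1. J. Pioon, N. Petrot, N. Nimana, Convergence of distributed approximate subgradient method for minimizing convex function with convex functional constraints, *AIMS Math.*, **9** (2024), 19154–19175.
2. A. Nedić, Random algorithms for convex minimization problems, *Math. Program.*, **129** (2011), 225–253.
3. A. Nedić, I. Necoara, Random minibatch subgradient algorithms for convex problems with functional constraints, *Appl. Math. Optim.*, **80** (2019), 801–833.
4. M. Wang, D. P. Bertsekas, Stochastic first-order methods with random constraint projection, *SIAM J. Optim.*, **26** (2016), 681–717.
5. I. Necoara, N. K. Singh, Stochastic subgradient for composite convex optimization with functional constraints, *J. Mach. Learn. Res.*, **23** (2022), no. 265.
6. A. Chakraborty, A. Nedić, Randomized feasibility methods for constrained optimization with adaptive step sizes, arXiv:2601.20076, 2026.
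7. E. S. Helou Neto, Á. R. De Pierro, Incremental subgradients for constrained convex optimization: A unified framework and new methods, *SIAM J. Optim.*, **20** (2009), 1547–1572.
8. R. Merchav, S. Sabach, Convex bi-level optimization problems with nonsmooth outer objective function, *SIAM J. Optim.*, **33** (2023), 3114–3142.
9. B. T. Polyak, A general method of solving extremum problems, *Soviet Math. Dokl.*, **8** (1967), 593–597.
10. Y. Nesterov, *Lectures on convex optimization*, 2nd ed., Cham: Springer, 2018.
11. J. Wang, X. Shi, R. Jiang, Near-optimal convex simple bilevel optimization with a bisection method, *Proceedings of AISTATS*, 2024.
12. J.-L. Goffin, On convergence rates of subgradient optimization methods, *Math. Program.*, **13** (1977), 329–347.
13. V. Roulet, A. d'Aspremont, Sharpness, restart, and acceleration, *SIAM J. Optim.*, **30** (2020), 262–289.
14. L. A. Levin, Universal sequential search problems, *Probl. Inf. Transm.*, **9** (1973), 265–266.
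15. M. Luby, A. Sinclair, D. Zuckerman, Optimal speedup of Las Vegas algorithms, *Inform. Process. Lett.*, **47** (1993), 173–180.
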